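\documentclass[aps,pra,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Private dense coding: a larger secrecy exponent for linear hashing and the capacity under weak depolarizing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu, Long, and Hayashi derived a finite-length leakage bound and an achievable rate $R_*$ for private dense coding. We improve both for Weyl-Heisenberg encoding in prime dimension $d$. First, we bound the leakage of linear codes with Toeplitz hashing for an arbitrary preshared state. When Eve purifies a Bell diagonal state, the bound extends the range of the R\'enyi order from $(1,2]$ to $(1,\infty]$. At large sacrificed rates it exceeds, by a factor of up to two, the exponent that is optimal for general universal hashing. Up to a critical sacrificed rate, no balanced hash family does better for almost all linear codes. Second, we determine the capacity when both the preshared state and the return channel are depolarized and the former noise is sufficiently weak. The formula is single-letter and strictly exceeds $R_*$. For every preshared state whose infidelity with a Bell state is at most a sufficiently small $\zeta$, both before and after the return channel, the capacity exceeds $R_*$ by at most $\zeta^{1/(5d^2\zeta)}$.
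\end{abstract}

\maketitle

\section{Introduction}
In dense coding \cite{BW}, Alice writes a message on her half of an entangled state and sends that half to Bob. If the state is maximally entangled, the transmitted half alone reveals nothing, and this fact underlies two-step quantum secure direct communication \cite{DLL}. A noisy state, however, is correlated with the eavesdropper, Eve. Wu, Long, and Hayashi \cite{WLH} formulated this situation as private dense coding (PDC). Their main theorem bounds the leakage of a modular code at finite length and yields an achievable rate $R_*$. They proved that $R_*$ is the capacity for purified maximally correlated states and a noiseless return channel. They left the other cases open, including their main example of depolarizing noise.

Their leakage bound rests on Dupuis's theorem \cite{Dupuis}, which uses sandwiched R\'enyi entropies of order at most two. Regula and Tomamichel \cite{RT} sharpened its one-shot form with the same exponent. Regula and Cheng \cite{RC} and Cheng, Gao, Li, and Qiu \cite{CGLQ} then showed that this exponent cannot be improved for general universal hashing or for random binning. A larger exponent must therefore use more structure.

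As for the rate, Alice can gain by adding noise to her own input, as Kraus, Gisin, and Renner found for key distribution \cite{KGR}. Hayashi and Salek \cite{HS} developed such preprocessing for covariant wire-tap channels and asked when the resulting lower bound is exact. The obstacle is that inputs correlated across channel uses can do better \cite{SRS,TBR,HS}. Weak noise does not by itself remove this obstacle. The quantum capacity of a low-noise channel is now known to be single-letter \cite{BLL,QLN}, but no fixed block length gives the private capacity of the depolarizing channel at all small noise levels \cite[Proposition 4]{BLL}.

This paper addresses both points for Weyl-Heisenberg encoding. For the leakage, we use the linearity of the Toeplitz hash function already employed in \cite{WLH}. When Eve purifies a Bell diagonal state, the restriction to orders at most two disappears (Theorem \ref{T1}). We give a matching converse up to a critical rate for almost all linear codes (Theorem \ref{T2}).

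For the rate, we prove a converse for all PDC protocols. It gives the exact capacity for a weakly depolarized preshared state and a depolarizing return channel (Theorem \ref{T3}). It also locates the capacity of every sufficiently low-noise setting within an interval smaller than any power of the noise (Theorem \ref{T4}). The gain over $R_*$ is numerically very small in this regime, so the content of these two theorems lies in the converse. Its main step is an exact optimization over $d^2$ noncommuting states of an auxiliary system of unbounded dimension.

Section \ref{S2} describes the model and states the results. Section \ref{S3} reduces Eve's channel to a pure-state channel. Section \ref{S4} treats the leakage, Section \ref{S5} treats the capacity, and Section \ref{S6} discusses what remains open. The lemmas are proved in the appendices.

\section{Private dense coding model and main results}\label{S2}
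\subsection{Model description}
Logarithms are natural, and all systems are finite-dimensional. The systems $A$ and $B$ have prime dimension $d$. Put $\cX=\mathbb{F}_d^2$ and $N=d^2$. Let $\bW_x$, $x\in\cX$, be the Weyl operators on $A$, and let $\ket{\Phi_x}=\bW_x\ket{\Phi}$ be the Bell basis. The \emph{Bell distribution} of a state $\tau$ is $P(j)=\bra{\Phi_j}\tau_{AB}\ket{\Phi_j}$. These notions extend to $n$ pairs by tensor products.

We follow the model of \cite{WLH}. The parties share $\tau_{ABE}^{\otimes n}$. Depending on a uniform message $M\in\cM$ and on private randomness, Alice applies $\bW_{X^n}$, sends $A^n$, and makes a public announcement. Bob only acknowledges reception. Without interception, each system passes through a Weyl-covariant return channel $\Lambda_A$, and Bob aborts with probability at most $\epsilon_C$. He accepts a wrongly decoded message with probability at most $\epsilon_B$. If Eve intercepts $A^n$, the joint state of $M$ and all her systems is within trace norm $\epsilon_E$ of a product state with uniform $M$. The capacity $C$ is the supremum of the rates $\frac1n\log|\cM|$ at which all three parameters can tend to zero.

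The associated wire-tap channel is
\begin{equation}
W_B(x)=\bW_x\Lambda_A(\tau_{AB})\bW_x^\dagger,\qquad W_E(x)=\bW_x\tau_{AE}\bW_x^\dagger .
\end{equation}
For a classical-quantum channel $W$, we write $W(Q)=\sum_xQ(x)W(x)$ and denote the Holevo information by $I(Q,W)$. The uniform distribution on a set $\mathcal{S}$ is $u_{\mathcal S}$, or simply $u$. The rate of \cite{WLH} is
\begin{equation}
R_*=I(u,W_B)-I(u,W_E).
\end{equation}

\subsection{Finite-length setting}
The protocol of \cite{WLH} uses an error correcting code $\cL\subset\cX^n$ and a hash function $f_S$ on $\cL$ with a public seed $S$. The function is balanced: all its fibers have the same size $e^{nR_2}$, where $R_2$ is the sacrificed rate. Alice's input is uniform on the fiber over $M'$, which consists of $M$ and a short pad for error verification. Concretely, $f_S$ is the matrix $(I,T(S))$ with a uniformly random Toeplitz matrix $T(S)$ over $\mathbb{F}_d$. When $\cL$ is linear, this matrix acts in linear coordinates on $\cL$.

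Let $\bar d=\|\tau_{M'A^nE^nS}-\tau_{M'}\otimes\tau_{A^nE^nS}\|_1$, evaluated after encoding. Theorems 1--3 and Lemma 3 of \cite{WLH} give
\begin{equation}\label{old}
\epsilon_E\le\bar d\le\min_{0\le t\le1}2^{\frac{1-t}{1+t}}\exp\Big[-\frac{nt}{1+t}\big(R_2-\log d+\tilde H^\uparrow_{1+t}(A|E)_\tau\big)\Big],
\end{equation}
where $\tilde H^\uparrow$ is the sandwiched conditional R\'enyi entropy. Our first result concerns the same protocol, so its completeness, reliability, and complexity are unchanged. Let $H_\alpha(P)=\frac1{1-\alpha}\log\sum_jP(j)^\alpha$.

\begin{theorem}\label{T1}
Let $\cL$ be linear and let $f_S$ be the Toeplitz hash function. Let the preshared state of $A^nB^n$ and Eve be arbitrary, not necessarily a tensor power, with Bell distribution $P_n$ on $\cX^n$. Then
\begin{equation}\label{new}
\epsilon_E\le\bar d\le 2\min_{0\le s\le1}\exp\Big[-s\big(nR_2-H_{\frac1{1+s}}(P_n)\big)\Big].
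\end{equation}
\end{theorem}

For $P_n=P^n$, the exponent of \eqref{new} is
\begin{equation}\label{exp}
e(R_2)=\max_{0\le s\le1}s\big(R_2-H_{\frac1{1+s}}(P)\big).
\end{equation}
To compare it with \eqref{old}, let $\tau_{ABE}$ purify a Bell diagonal state and put $s=t/(1+t)$. Duality \cite{ML} gives
\[
\tilde H^\uparrow_{1+t}(A|E)=-\tilde H^\uparrow_{\frac1{1+s}}(A|B)=\log d-H_{\frac1{1+s}}(P),
\]
because twirling shows that the maximally mixed state is the optimal reference on $B$. Thus the exponent of \eqref{old} is \eqref{exp} restricted to $s\le1/2$, whereas Theorem \ref{T1} allows every $t\in[0,\infty]$.

Let $P^{(\alpha)}$ be the distribution proportional to $P^\alpha$. The function maximized in \eqref{exp} is concave, with derivative $R_2-H(P^{(1/(1+s))})$. Hence the improvement is strict exactly when $R_2>H(P^{(2/3)})$. At fixed $R_2>0$, the ratio of the two exponents tends to two as the noise vanishes.

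\begin{theorem}\label{T2}
Let $\tau_{ABE}$ purify a Bell diagonal state with Bell distribution $P$. Assume $H(P)<R_2\le H(P^{(1/2)})$ and $R_2<R_1\le\log N$. For a fraction tending to one of the linear codes $\cL$ of a given size $e^{nR_1+o(n)}$, every balanced hash family on $\cL$ with fibers of size $e^{nR_2+o(n)}$, linear or not, has $\bar d\ge e^{-ne(R_2)-o(n)}$.
\end{theorem}

\subsection{Asymptotic setting}
In the \emph{depolarizing model}, $\tau_{ABE}$ purifies $(1-p)\ket\Phi\bra\Phi+pI/N$, and $\Lambda_A(\rho)=(1-\tilde p)\rho+\tilde pI/d$. We describe its capacity by two channels on $\cX$. The channel $V_p$ outputs $N$ pure states whose pairwise inner products all equal $1-p$. The classical channel $W^c_\mu$ acts as $Q\mapsto\mu Q+(1-\mu)u$. Define
\begin{equation}
\Delta(p,\mu)=\max_Q\big[I(Q,V_p)-I(Q,W^c_\mu)\big],\qquad D_\mu=\mu\log\Big(1+\frac{N\mu}{1-\mu}\Big),
\end{equation}
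and put $Q_z=(1-(N-1)z,z,\dots,z)$.

\begin{theorem}\label{T3}
For every prime $d$ and every $\tilde p_0<1$, there is $p_0>0$ with the following property. If $0<p\le p_0$, $0\le\tilde p\le\tilde p_0$, and $\mu=(1-p)(1-\tilde p)$, the depolarizing model has capacity
\begin{equation}\label{cap}
C=R_*+\Delta(p,\mu)>R_* .
\end{equation}
At every block length, every PDC protocol satisfies
\begin{equation}\label{fin}
(1-\epsilon_C-\epsilon_B-\epsilon_E)\log|\cM|\le nC+3\log2 .
\end{equation}
The maximum defining $\Delta$ is attained at some $Q_z$, and as $p\to0$,
\begin{equation}\label{asy}
\Delta(p,\mu)=(1+o(1))\,2(N-1)N^{-\frac N{2(N-1)}}\exp\Big[-\frac{D_\mu}{p(2-p)}\Big].
\end{equation}
\end{theorem}

The next theorem needs neither purity of $\tau_{ABE}$ nor Bell diagonality of $\tau_{AB}$.

\begin{theorem}\label{T4}
For every prime $d$, there is $\zeta_0>0$ such that the following holds for $0<\zeta\le\zeta_0$. If $\bra\Phi\tau_{AB}\ket\Phi\ge1-\zeta$ and $\bra\Phi\Lambda_A(\tau_{AB})\ket\Phi\ge1-\zeta$, then
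\begin{equation}
R_*\le C\le R_*+\zeta^{1/(5N\zeta)} .
\end{equation}
\end{theorem}

This is optimal up to the constant in the exponent, since $p=\zeta$ and $\tilde p=0$ in \eqref{asy} give $C-R_*=\zeta^{(1+o(1))/(2\zeta)}$. We do not compute $p_0$ or $\zeta_0$. However, a cruder form of the argument covers the noise level of the finite-length simulation in \cite{WLH}, as shown in Appendix \ref{AF}.

\begin{proposition}\label{P1}
For $d=2$ and $p=\tilde p=0.05$, the depolarizing model satisfies $R_*<C<R_*+10^{-11}$.
\end{proposition}

\section{Reduction to pure-state channel}\label{S3}
Define the nondegenerate bicharacter $\chi$ by $\bW_x\bW_j=\chi(x,j)\bW_j\bW_x$. For a distribution $P$ on $\cX$ or $\cX^n$, let $V[P]$ be the channel with outputs
\begin{equation}
\ket{\phi_x}=\sum_j\sqrt{P(j)}\,\chi(x,j)\ket j .
\end{equation}
We write $W\preceq W'$ if $W$ is $W'$ followed by a quantum channel. Two channels are equivalent if this holds in both directions. Pure-state channels with the same Gram matrix are equivalent, so we may take $V_p=V[(1-p)\delta_0+pu]$. The following lemma is proved in Appendix \ref{AA}.

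\begin{lemma}\label{L1}
(i) If the preshared state has Bell distribution $P$, then $W_E\preceq V[P]$. The two channels are equivalent if Eve purifies a Bell diagonal state. The same holds for $n$ pairs.

(ii) Under the two fidelity conditions of Theorem \ref{T4} with $p:=2N\zeta<1$, we have $W_E\preceq V_p$ and $W^c_{1-p}\preceq W_B$.
\end{lemma}

In the depolarizing model, Bob's states are Bell diagonal. Hence $W_B$ is equivalent to $W^c_\mu$, and $W_E$ is equivalent to $V_p$.

\section{Finite-length analysis for linear hash functions}\label{S4}
The property of linear hashing that we use is dual universality \cite{TH}. The usual phase-error argument bounds the leakage by the square root of an average decoding error probability. Appendix \ref{AB} avoids this loss by estimating the trace norm separately for each syndrome and then applying Gallager's method \cite{Gallager}.

\begin{lemma}\label{L2}
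Let $P$ be a distribution on $\cX^n$, let $\cL\subset\cX^n$ be a subspace, and let $\cK$ be a random subspace of $\cL$. Assume that each nonzero linear functional on $\cL$ vanishes on $\cK$ with probability at most $1/\mathsf L$. Then, for $0\le s\le1$,
\begin{equation}
\E\big\|V[P](u_\cK)-V[P](u_\cL)\big\|_1\le2\,\mathsf L^{-s}\exp\big[sH_{\frac1{1+s}}(P)\big].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
The kernel of $f_S$ is $\cK=\{(-T(S)l,l)\}$. A nonzero functional $(v,v')$ vanishes on it exactly when $v'=T(S)^{\mathsf T}v$. This is impossible for $v=0$. For $v\ne0$, the vector $T(S)^{\mathsf T}v$ is uniform, so the probability is $e^{-nR_2}$.

Given $S$ and $M'$, the input is uniform on a coset of $\cK$ in $\cL$. A shift by an element of $\cL$ conjugates the output of $V[P_n]$ by a unitary that fixes $V[P_n](u_\cL)$. By Lemma \ref{L1}(i), $\bar d\le\E\|V[P_n](u_\cK)-V[P_n](u_\cL)\|_1$. Lemma \ref{L2} now bounds $\bar d$. The inequality $\epsilon_E\le\bar d$ follows from \cite[Lemma 3]{WLH}, which holds for arbitrary side information.
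\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{L1}(i), Eve's channel may be replaced by $V=V[P^n]$. The state $V(u)$ is diagonal with entries $P^n(j)$. Given the seed and $M'$, Eve's state has rank at most the fiber size $\mathsf L$. Testing its support shows that its trace-norm distance from $V(u)$ is at least $2\delta_n$, where $\delta_n$ is the $P^n$-probability outside the $\mathsf L$ most likely strings. Therefore
\begin{equation}\label{low}
\bar d\ge2\delta_n-\|V(u_\cL)-V(u)\|_1 .
\end{equation}
By the error exponent theorem for source coding \cite{CK}, $\delta_n$ has exponent $\sup_{s\ge0}s(R_2-H_{1/(1+s)}(P))$. In the stated range, the supremum is attained at some $s\in(0,1]$. It thus equals $e(R_2)$, and $e(R_1)>e(R_2)$.

Apply Lemma \ref{L2} with $\cX^n$ as the fixed space and a uniformly random $\cL$ as the random subspace, whose vanishing probability is at most $1/|\cL|$. The last term of \eqref{low} then has mean at most $e^{-ne(R_1)+o(n)}$. By Markov's inequality, it is at most $\delta_n$ with probability tending to one.
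\end{proof}

\section{Capacity analysis}\label{S5}
\subsection{Two inequalities for arbitrary block length}
The first inequality shows that a nonuniform average input does not help. It is proved in Appendix \ref{AC}.

\begin{lemma}\label{L3}
Let $0<p,\mu<1$. Assume that some $\gamma$ with $0<\gamma\le\mu+(1-\mu)\log(1-\mu)$ satisfies
\begin{equation}\label{cond}
b:=1-\frac1N\Big(\sqrt{N-(N-1)p}-\sqrt p\Big)^2\le\frac{\gamma N^{\gamma-1}}{2-\gamma}.
\end{equation}
Then every distribution $Q$ on $\cX^n$ satisfies
\[
D\big(V_p^{\otimes n}(Q)\big\|V_p^{\otimes n}(u)\big)\le D\big((W^c_\mu)^{\otimes n}(Q)\big\|u\big).
\]
\end{lemma}

Since $b\to0$ as $p\to0$, condition \eqref{cond} holds for small $p$, uniformly for $\mu$ bounded away from zero. The second inequality shows that correlated preprocessing noise does not help. It is proved in Appendices \ref{AD} and \ref{AE}.

\begin{lemma}\label{L4}
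Fix $N$ and $\mu_0>0$. For all sufficiently small $p>0$, all $\mu\in[\mu_0,1-p]$, all $n$, and all distributions $Q$ on $\cX^n$,
\begin{equation}\label{inner}
I(Q,V_p^{\otimes n})-I(Q,(W^c_\mu)^{\otimes n})\le n\Delta(p,\mu).
\end{equation}
Moreover, $\Delta(p,\mu)$ is attained at some $Q_z$, and \eqref{asy} holds uniformly in $\mu$.
\end{lemma}

Both proofs use a standard telescoping identity. Let $Y^n$ and $Z^n$ be outputs of two memoryless channels, possibly quantum, generated independently given $X^n$. Replacing one output at a time gives
\begin{equation}\label{tel}
I(X^n;Y^n)-I(X^n;Z^n)=\sum_{i=1}^n\big[I(X_i;Y_i|R_i)-I(X_i;Z_i|R_i)\big],\qquad R_i=Y_{<i}Z_{>i}.
\end{equation}
If both channels are classical, each summand is at most the maximum of $I(X;Y)-I(X;Z)$ over input distributions.

\subsection{Capacity formulas}
Suppose that $W_E\preceq V_p$ and $W^c_\mu\preceq W_B$. Suppose also that Lemma \ref{L3} applies and that \eqref{inner} holds with some constant $\bar\Delta$ in place of $\Delta(p,\mu)$. Denote the outputs of $W_B^{\otimes n}$ and $W_E^{\otimes n}$ by $\hat B$ and $\hat E$.

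Let $T$ be classical, let $Q_T$ be the conditional distribution of $X^n$, and put $Q=\E Q_T$. Then
\begin{align*}
I(T;\hat B)-I(T;\hat E)={}&\big[I(Q,W_B^{\otimes n})-I(Q,W_E^{\otimes n})\big]\\
&+\E\big[I(Q_T,W_E^{\otimes n})-I(Q_T,W_B^{\otimes n})\big].
\end{align*}
For $W=W_B,W_E$, covariance gives $I(Q,W^{\otimes n})=nI(u,W)-D(W^{\otimes n}(Q)\|W^{\otimes n}(u))$. By data processing and Lemma \ref{L3}, the first bracket is at most $nR_*$. By data processing and \eqref{inner}, the second is at most $n\bar\Delta$.

Now take any protocol, and let $F$ be its entire public announcement. Applying the above bound with $T=M$ for each value of $F$, we obtain
\[
H(M|\hat EF)-H(M|\hat BF)\le n(R_*+\bar\Delta).
\]
Bob errs with probability at most $\epsilon_C+\epsilon_B$, so Fano's inequality gives $H(M|\hat BF)\le\log2+(\epsilon_C+\epsilon_B)\log|\cM|$. Continuity of conditional entropy \cite{Winter} gives $H(M|\hat EF)\ge(1-\epsilon_E)\log|\cM|-2\log2$. Hence
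\begin{equation}\label{conv}
(1-\epsilon_C-\epsilon_B-\epsilon_E)\log|\cM|\le n(R_*+\bar\Delta)+3\log2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
For small $p$, Lemmas \ref{L3} and \ref{L4} with $\mu_0=(1-\tilde p_0)/2$ give \eqref{conv} with $\bar\Delta=\Delta(p,\mu)$. They also give the statements about $\Delta$, including its positivity.

Achievability is the covariant preprocessing of \cite{HS}. Alice first applies to each system an independent, secret Weyl operator with distribution $Q$. She then runs the protocol of \cite{WLH} on the state $\sum_xQ(x)\bW_x\tau_{ABE}\bW_x^\dagger$. Her total operation is still a Weyl operator up to a phase. The resulting rate is
\begin{align*}
&H(W_B(u))-H(W_B(Q))-H(W_E(u))+H(W_E(Q))\\
&\qquad=R_*+I(Q,V_p)-I(Q,W^c_\mu).
\end{align*}
Maximizing over $Q$ proves \eqref{cap}, and \eqref{conv} becomes \eqref{fin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
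The lower bound is that of \cite{WLH}. By Lemma \ref{L1}(ii), inequality \eqref{conv} holds for small $\zeta$ with $p=2N\zeta$ and $\bar\Delta=\Delta(p,1-p)$. In \eqref{asy}, we have $D_{1-p}=(1+o(1))\log(1/\zeta)$ and $p(2-p)\le4N\zeta$. Thus $\bar\Delta\le\zeta^{1/(5N\zeta)}$ for small $\zeta$.
\end{proof}

\section{Conclusion and discussion}\label{S6}
When Eve purifies a Bell diagonal state and the sacrificed rate exceeds $H(P^{(2/3)})$, Toeplitz hashing of a linear code leaks exponentially less than universality alone guarantees. For almost all linear codes, its exponent is optimal among balanced hash families up to the sacrificed rate $H(P^{(1/2)})$. We make no optimality claim above that rate.

In the depolarizing model with a sufficiently good preshared state, independent preprocessing noise followed by the modular code attains the capacity. This answers the question of \cite{WLH} for that model, and it gives a family for which the covariant bound of \cite{HS} is the capacity.

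Our threshold $p_0$ is not explicit. For low-noise states other than depolarized ones, Theorem \ref{T4} gives a very short interval and not an exact value, because Appendix \ref{AE} uses symmetry under all permutations of $\cX$. The capacity at high noise also remains open.

\appendix

\section{Proof of Lemma \ref{L1}}\label{AA}
(i) A purification of $\tau_{ABE}$ has the form $\ket\psi=\sum_j\sqrt{P(j)}\ket{\Phi_j}\ket{e_j}$ with unit vectors $\ket{e_j}$. We have $(\bW_x\otimes\overline{\bW}_x)\ket{\Phi_j}=\chi(x,j)\ket{\Phi_j}$. Hence the isometry $\ket j\mapsto\ket{\Phi_j}\ket{e_j}$ maps $\ket{\phi_x}$ to $(\bW_x\otimes\overline{\bW}_x)\ket\psi$, whose marginal on $AE$ is $W_E(x)$.

If Eve purifies a Bell diagonal state, we can take $\ket{e_j}=\ket j_E$. With the unitary $U=\sum_j\bW_j\otimes\ket j\bra j$ on $AE$, we get $\bW_x\ket\psi=U\ket{\Phi_x}\ket{\phi_x}$. Thus $W_E(x)=U(I/d\otimes\ket{\phi_x}\bra{\phi_x})U^\dagger$, which proves equivalence. Nothing changes for $n$ pairs.

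(ii) Let $P(0)\ge1-\zeta$. By a Neumann series, $P$ has a convolution inverse $P^{-1}$ with total sum one and $\ell_1$-norm at most $1/(1-2\zeta)$. Its entries are therefore at least $-\zeta/(1-2\zeta)\ge-2\zeta$. So $P'=(1-p)P^{-1}+pu$ is a distribution, and $P*P'=(1-p)\delta_0+pu$.

The channel $x\mapsto V[P](x)\otimes V[P'](x)$ has the Gram matrix of $V[P*P']=V_p$. Hence $W_E\preceq V[P]\preceq V_p$. For Bob, a Bell measurement gives an additive noise channel whose noise is zero with probability at least $1-\zeta$. Adding the corresponding noise $P'$ gives $W^c_{1-p}$.

\section{Proof of Lemma \ref{L2}}\label{AB}
Let $\cK^\perp=\{j:\chi(x,j)=1\text{ for all }x\in\cK\}$. The $(j,j')$ entry of $V[P](u_\cK)$ is $\sqrt{P(j)P(j')}$ if $j-j'\in\cK^\perp$, and zero otherwise. The same holds for $\cL$, and $\cL^\perp\subset\cK^\perp$.

Let $y$ range over the cosets of $\cL^\perp$ with positive probability $\bar P(y)$. Write $y\sim y'$ when they lie in the same coset of $\cK^\perp$. For $y\ne y'$, this means that a nontrivial character of $\cL$ is trivial on $\cK$, which has probability at most $1/\mathsf L$.

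Use the orthonormal vectors $\bar P(y)^{-1/2}\sum_{j\in y}\sqrt{P(j)}\ket j$. In this system, $\Xi=V[P](u_\cK)-V[P](u_\cL)$ has entries $\sqrt{\bar P(y)\bar P(y')}$ for $y\sim y'$, $y\ne y'$, and zero elsewhere. Put
\[
r_y=\sum_{y'\sim y,\ y'\ne y}\bar P(y')/\bar P(y).
\]
We claim that
\begin{equation}\label{block}
\|\Xi\|_1\le2\sum_y\bar P(y)\min\{1,\sqrt{r_y}\}.
\end{equation}
It suffices to check each block. A block of total probability $v$ is the difference of two positive operators of trace $v$, so its trace norm is at most $2v$. This proves the claim if all its $r_y$ are at least one.

Otherwise, one element has probability $v_1>v_2:=v-v_1$, and all the others have $r_y>1$. Its row and column form an operator of trace norm $2\sqrt{v_1v_2}$. The rest of the block has trace norm at most $2v_2$. Their sum is exactly the contribution of the block to the right side of \eqref{block}.

Let $\alpha=1/(1+s)$. Since $s\alpha\le1/2$ and $\alpha\le1$,
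\[
\min\{1,\sqrt{r_y}\}\le r_y^{s\alpha}\le\Big(\sum_{y'\sim y,\ y'\ne y}\bar P(y')^\alpha/\bar P(y)^\alpha\Big)^s .
\]
Jensen's inequality and $1-s\alpha=\alpha$ now give $\E\|\Xi\|_1\le2\mathsf L^{-s}(\sum_y\bar P(y)^\alpha)^{1+s}$. Finally, $\sum_y\bar P(y)^\alpha\le\sum_jP(j)^\alpha$.

\section{Proof of Lemma \ref{L3}}\label{AC}
Let $J\subset\{1,\dots,n\}$ contain each index independently with probability $\gamma$. Let $Q_J$ be the marginal of $Q$ on $J$, and put $\sigma=V_p(u)$. We prove
\begin{equation}\label{two}
D(V_p^{\otimes n}(Q)\|\sigma^{\otimes n})\le\E_JD(Q_J\|u)\le D((W^c_\mu)^{\otimes n}(Q)\|u).
\end{equation}
The comparison with random coordinate subsets follows Samorodnitsky \cite{Sam}. Passing from order two to relative entropy by smoothing many copies is also the method of \cite[Lemma 6]{BLL}.

\emph{Order two.} Let $\Gamma$ be the Gram matrix of $V_p$. Its eigenvalues are $N-(N-1)p$ and $p$. The kernel $|\bra{\phi_x}\sigma^{-1/2}\ket{\phi_y}|^2=N|(\sqrt\Gamma)_{xy}|^2$ has row averages one and off-diagonal entries $1-b$. On functions on $\cX$, let $\mathsf Tg=\sqrt b\,g+(1-\sqrt b)\E_ug$, and take all norms with respect to $u$. For a distribution $Q'$ on $\cX^k$ with density $f=N^kQ'$, it follows that
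\begin{equation}\label{d2}
D(V_p^{\otimes k}(Q')\|\sigma^{\otimes k})\le\tilde D_2(V_p^{\otimes k}(Q')\|\sigma^{\otimes k})=\log\|\mathsf T^{\otimes k}f\|_2^2,
\end{equation}
where $\tilde D_2(\rho\|\sigma)=\log\tr\rho\sigma^{-1/2}\rho\sigma^{-1/2}$.

\emph{Hypercontractivity.} The general hypercontractivity theorem \cite[Chapter 10]{OD} states that $\|\mathsf T^{\otimes m}g\|_2\le\|g\|_{r/(r-1)}$ for every $m$, provided that $r>2$ and $b\le N^{2/r-1}/(r-1)$. By \eqref{cond}, it applies with $r=2/\gamma$. H\"older's inequality then gives $\|\mathsf T^{\otimes m}g\|_2\le\|g\|_2^\gamma\|g\|_1^{1-\gamma}$.

Consider $g\ge0$ on $(\cX^m)^n$. Let $\mathsf T_i$ apply $\mathsf T^{\otimes m}$ to block $i$, and let $\E_i$ average over that block. Apply the last inequality with the other blocks fixed, and then use H\"older's inequality over those blocks. This gives $\|\mathsf T_ig\|_2\le\|g\|_2^\gamma\|\E_ig\|_2^{1-\gamma}$. These operators commute and preserve positivity, so iteration yields
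\begin{equation}\label{sub}
\log\|\mathsf T_1\cdots\mathsf T_ng\|_2^2\le\E_J\log\|g_J\|_2^2,
\end{equation}
where $g_J$ is $g$ averaged over the blocks outside $J$.

\emph{Smoothing.} Fix $n$, $Q$, and $\delta>0$. Take $m$ independent samples from $Q$, and let block $i$ consist of their $i$th letters. Condition on the event that, for every $J$, the density of $Q_J^{\otimes m}$ at the samples is at most $e^{m(D(Q_J\|u)+\delta)}$. Its probability $c_m$ tends to one. The conditional density $g$ satisfies
\[
\|g_J\|_2^2\le\|g_J\|_\infty\le c_m^{-1}e^{m(D(Q_J\|u)+\delta)} .
\]
Conditioning changes the output state by $o(1)$ in trace norm. Since $\sigma>0$, Fannes' inequality shows that its relative entropy to $\sigma^{\otimes nm}$ changes by $o(m)$. Combine \eqref{d2} and \eqref{sub}, divide by $m$, and let $m\to\infty$ and $\delta\to0$. This proves the first inequality of \eqref{two}.

\emph{Bob's side.} Put $\psi(v)=(1+v)\log(1+v)-v$, so that $\gamma\le\psi(-\mu)\le\mu^2$. For $v>0$, the ratio $\psi(v)/v^2$ decreases, and hence $\psi(\mu v)\ge\mu^2\psi(v)$. For $0<v\le1$, we have $\psi(-v)=\sum_{k\ge2}v^k/(k(k-1))$. Thus $\psi(-\mu v)/\psi(-v)$ is an average of the numbers $\mu^k$, with weights that move to larger $k$ as $v$ grows. It is therefore at least its value $\psi(-\mu)$ at $v=1$.

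So $\psi(\mu v)\ge\gamma\psi(v)$ for all $v\ge-1$, which gives $D(W^c_\mu(Q')\|u)\ge\gamma D(Q'\|u)$ for one letter. Equivalently, $I(Q',W^c_\mu)-\gamma H(Q')$ is maximal at $Q'=u$. Apply \eqref{tel} to $W^c_\mu$ and the erasure channel that reveals its input with probability $\gamma$. The result is the second inequality of \eqref{two}.

\section{Three lemmas on quantum side information}\label{AD}
Consider a state $\sum_x\ket x\bra x\otimes\rho_x$ on $XR$, and restrict $R$ to the support of $\rho=\sum_x\rho_x$. Let $b_x$ be the indicator of $X=x$. From now on, $E$ denotes the output of $V_p$ on input $X$, and $h$ is the binary entropy.

For $\sigma>0$ with eigenvalues $r_i$ and Hermitian $\xi$, define the Bogoliubov-Kubo-Mori form
\begin{align}
\mathsf K_\sigma(\xi)&=-\frac{d^2}{dv^2}H(\sigma+v\xi)\Big|_{v=0}=\sum_{i,j}|\xi_{ij}|^2\frac{\log r_i-\log r_j}{r_i-r_j}\nonumber\\
&=\int_0^1\max_T\big[2\operatorname{Re}\tr T^\dagger\xi-t\tr\sigma TT^\dagger-(1-t)\tr\sigma T^\dagger T\big]dt .\label{bkm}
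\end{align}
The last equality holds because the maximum is $\sum_{i,j}|\xi_{ij}|^2/(tr_i+(1-t)r_j)$.

\subsection{Classical description of one indicator}
The first lemma is a reformulation of Frenkel's integral formula \cite{Frenkel}; see also \cite{HT}.

\begin{lemma}\label{L5}
For each $x$, there is a random variable $\pi_x\in[0,1]$ with mean $\tr\rho_x$ such that, for all real $c,c'$,
\[
\tr(c\rho_x+c'\rho)_+=\E(c\pi_x+c')_+,\qquad\mathsf K_\rho(c\rho_x+c'\rho)=\E(c\pi_x+c')^2 .
\]
If $Y$ is obtained from $b_x$ by a classical channel whose mutual information at the prior $\Pr[1]=\pi$ is $i(\pi)$, then $I(X;Y|R)=\E\,i(\pi_x)$.
\end{lemma}

\begin{proof}
The function $v\mapsto\tr(\rho_x-v\rho)_+$ is convex. It equals $\tr\rho_x-v$ for $v\le0$ and vanishes for $v\ge1$. It therefore has the form $\E(\pi_x-v)_+$, which gives the mean and the first identity. For $G\ge0$, Frenkel's formula reads
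\[
\tr G(\log G-\log\rho)=\tr(G-\rho)+\int_1^\infty\Big[\frac{\tr(G-v\rho)_+}v+\frac{\tr(\rho-vG)_+}{v^2}\Big]dv .
\]
Take $G=c\rho_x+c'\rho$ with $c'\ge0$ and $c+c'\ge0$. The same formula for scalars shows that the left side is $\E[(c\pi_x+c')\log(c\pi_x+c')]$. Differentiating twice at $G=\rho$ gives the second identity. Summing over the unnormalized states of $R$ given the values of $Y$ evaluates $H(Y|R)$, and this gives the last claim.
\end{proof}

\subsection{A monotone part of Eve's information}
\begin{lemma}\label{L6}
Let $\theta=(1-(1-p)^N)/N$. The quantity
\[
\Omega(R)=I(X;E|R)-\theta\sum_xH(b_x|R)
\]
does not decrease when a channel is applied to $R$.
\end{lemma}

\begin{proof}
First take unit vectors $\ket{e_0},\ket{e_1}\in\mathbb C^2$ with inner product $\sqrt{1-p}$, and denote their projections by $e_0,e_1$. For $A_0,A_1>0$, put $\sigma=e_0\otimes A_0+e_1\otimes A_1$ and
\begin{equation}\label{Psi}
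\Psi(A_0,A_1)=H(\sigma)-pH(A_0)-pH(A_1)-(1-p)H(A_0+A_1).
\end{equation}
We show that $\Psi$ is concave by constructing a signed lift in the sense of Zhu and Wang \cite{ZW}. Let $F_0=I-e_1$ and $F_1=I-e_0$. Given operators $S_0,S_1,S$, set
\[
T=F_0\otimes S_0+F_1\otimes S_1+(I-F_0-F_1)\otimes S .
\]
Since $F_{1-k}\ket{e_k}=0$, we have $T\ket{e_k}=F_k\ket{e_k}\otimes S_k+(I-F_k)\ket{e_k}\otimes S$. The two vectors here are orthogonal, with squared norms $p$ and $1-p$. Hence
\[
\bra{e_k}T\ket{e_k}=pS_k+(1-p)S,\qquad\bra{e_k}T^\dagger T\ket{e_k}=pS_k^\dagger S_k+(1-p)S^\dagger S,
\]
and likewise for $TT^\dagger$. Insert $T$ in \eqref{bkm} and optimize $S_0,S_1,S$ for each $t$. We obtain
\[
\mathsf K_\sigma(e_0\otimes\xi_0+e_1\otimes\xi_1)\ge p\mathsf K_{A_0}(\xi_0)+p\mathsf K_{A_1}(\xi_1)+(1-p)\mathsf K_{A_0+A_1}(\xi_0+\xi_1).
\]
So $\Psi$ is concave, and by continuity this extends to $A_k\ge0$.

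The function $\Psi$ is unchanged by a common isometry and by tensoring both arguments with a fixed state. Replacing a subsystem by the maximally mixed state is a mixture of unitaries. By concavity and Stinespring dilation, $\Psi$ does not decrease under channels.

Now $E$ is equivalent to $(E_x)_{x\in\cX}$, where $E_x$ is in the state $\ket{e_{b_x}}$, because the Gram matrices agree. Let $O_x$ reveal $b_x$ with probability $p$, independently for each $x$, and put $O=(O_x)_x$. Order $\cX$ and put $R_x=RE_{<x}O_{>x}$. Telescoping gives
\[
I(X;E|R)-I(X;O|R)=\sum_x\big[H(E_x|R_x)-pH(b_x|R_x)\big].
\]
Each summand has the form \eqref{Psi}, so it does not decrease under channels on $R$.

Let $O'$ retain one uniformly chosen revealed pair $(x,b_x)$, if there is one. Each $x$ is chosen with probability $\theta$, so $I(X;O'|R)=\theta\sum_xH(b_x|R)$. The difference $I(X;O|R)-I(X;O'|R)=H(O|O'R)-H(O|O'X)$ also does not decrease under channels on $R$. Adding the two differences proves the lemma.
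\end{proof}

\subsection{One measurement from separate binary tests}
Lemma \ref{L5} provides no joint distribution for the variables $\pi_x$. The next lemma connects them. It is essential that the correction is quadratic and vanishes for the distribution $Q_z$.

\begin{lemma}\label{L7}
There is a constant $K$, depending only on $N$, with the following property. Let $0\le z\le1/(2N)$, $a=1-(N-1)z$, and $w(\pi)=\min\{\pi-z,a-\pi\}$. Some measurement on $R$ guesses $X$ with error probability
\begin{equation}
P_e\le(N-1)z+\sum_x\E\big[\tfrac12w(\pi_x)+Kw(\pi_x)^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $A_x=(\rho_x-z\rho)/(1-Nz)$ and $\xi_x=(\pi_x-z)/(1-Nz)$. Then $\sum_xA_x=\rho$ and $\sum_x\E\xi_x=1$. Let $m(\xi)=\min\{\xi,1-\xi\}$ and $\nu^2=\sum_x\E\,m(\xi_x)^2$. Let $\Pi_x$ project onto the positive eigenspace of $B_x=A_x-\rho/2$. Write $\|Y\|_\rho=\|Y\rho^{1/2}\|_2$, with the Hilbert-Schmidt norm. In this proof, implied constants depend only on $N$.

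\emph{Step 1.} Let the Hermitian operator $L_x$ solve $L_x\rho+\rho L_x=2A_x$, so that $\sum_xL_x=I$. We have $m(\xi)^2=\xi^2-2(\xi-\frac12)_+$ and $\|L_x-\Pi_x\|_\rho^2=\|L_x\|_\rho^2-2\tr(B_x)_+$. Lemma \ref{L5} therefore gives
\[
\E\,m(\xi_x)^2=\big[\mathsf K_\rho(A_x)-\|L_x\|_\rho^2\big]+\|L_x-\Pi_x\|_\rho^2 .
\]
For eigenvalues $r_i,r_j$ of $\rho$, let $\mathsf a$ and $\mathsf l$ be their arithmetic and logarithmic means. Then $\mathsf l\le(\sqrt{r_i}+\sqrt{r_j})^2/4$. The coefficient of $|(L_x)_{ij}|^2$ in the bracket is
\[
\mathsf a^2/\mathsf l-\mathsf a\ge\mathsf a-\mathsf l\ge(\sqrt{r_i}-\sqrt{r_j})^2/4 .
\]
Hence $\|[L_x,\rho^{1/2}]\|_2\le2\nu$ and $\|L_x-\Pi_x\|_\rho\le\nu$. With $\Sigma=\sum_x\Pi_x$, we obtain
\begin{equation}\label{comm}
\|[\Pi_x,\rho^{1/2}]\|_2\le4\nu,\qquad\|\Sigma-I\|_\rho\le N\nu .
\end{equation}

\emph{Step 2.} Call a fixed polynomial $Y$ in the projections \emph{small} if $\|Y\|_\rho=O(\nu)$. By \eqref{comm}, smallness is preserved under multiplication by $\Pi_x$ on either side. Such manipulations are familiar from the analysis of nonlocal games. In particular,
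\[
U_v:=\Pi_v(\Sigma-I)\Pi_v=\sum_{x\ne v}\Pi_v\Pi_x\Pi_v
\]
is small. For $x,y\ne v$, \eqref{comm} gives $\|\Pi_x\Pi_v\Pi_y\|_\rho\le\|\Pi_x\Pi_v\rho^{1/2}\Pi_v\Pi_y\|_2+8\nu$. Moreover,
\begin{align*}
\|\Pi_x\Pi_v\rho^{1/2}\Pi_v\Pi_y\|_2^2&=\tr\big[(\Pi_v\Pi_x\Pi_v)\rho^{1/2}(\Pi_v\Pi_y\Pi_v)\rho^{1/2}\big]\\
&\le\tr U_v\rho^{1/2}U_v\rho^{1/2}\le\|U_v\|_\rho^2 .
\end{align*}
So these triple products are small. For $x\ne y$, the identity
\[
\Pi_x\Pi_y=\Pi_x(\Sigma-I)\Pi_y-\sum_{v\ne x,y}\Pi_x\Pi_v\Pi_y
\]
shows that $\Pi_x\Pi_y$ is small as well.

\emph{Step 3.} Number the letters $1,\dots,N$ and perform the binary tests in order. That is, put $G_x=\Pi_x(I-\Pi_{x-1})\cdots(I-\Pi_1)$ for $x<N$ and $G_N=(I-\Pi_{N-1})\cdots(I-\Pi_1)$. The operators $M_x=G_x^\dagger G_x$ sum to $I$. By Step 2, $G_x-\Pi_x$ is small. Hence $G_x(I-\Pi_x)$ and $G_y\Pi_x$, $y\ne x$, are small.

Since $-2\rho\le B_x\le2\rho$, the positive and negative parts satisfy $(B_x)_+\le2\Pi_x\rho\Pi_x$ and $(B_x)_-\le2(I-\Pi_x)\rho(I-\Pi_x)$. Thus
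\begin{align*}
\tr(B_x)_+-\tr B_xM_x&=\tr(B_x)_+(I-M_x)+\tr(B_x)_-M_x\\
&\le2\sum_{y\ne x}\|G_y\Pi_x\|_\rho^2+2\|G_x(I-\Pi_x)\|_\rho^2=O(\nu^2).
\end{align*}
Summing over $x$ gives
\[
1-\sum_x\tr A_xM_x\le\tfrac12-\sum_x\E(\xi_x-\tfrac12)_++O(\nu^2)=\tfrac12\sum_x\E\,m(\xi_x)+O(\nu^2).
\]
After multiplication by $1-Nz\ge1/2$, the left side becomes $P_e-(N-1)z$. Since $(1-Nz)m(\xi_x)=w(\pi_x)$, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{L4}}\label{AE}
All estimates refer to $p\to0$ and are uniform in $\mu\in[\mu_0,1-p]$. We find a candidate optimizer, replace Eve's channel by a classical channel without loss at that candidate, and solve the resulting classical problem.

\subsection{The candidate}
Put $\eta=p(2-p)$, $\kappa=N-(N-1)p$, and $q=(1-\mu)/N\ge p/N$. From the weighted Gram matrix, $V_p(Q_z)$ has the eigenvalue $pz$ with multiplicity $N-2$. Its other two eigenvalues have sum $1-(N-2)pz$ and product $p\kappa z(1-(N-1)z)$. The smaller one is $p\kappa z(1+O(z))$, with derivative $p\kappa(1+O(z))$. Note that $p(N-2+\kappa)=(N-1)\eta$. For $0<z\le p^2$, we get
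\begin{align}
\frac d{dz}I(Q_z,V_p)&=(N-1)\eta\log\frac1{pz}-p\kappa\log\kappa+O(\sqrt z),\label{dE}\\
\frac d{dz}I(Q_z,W^c_\mu)&=(N-1)\mu\log\frac{q+\mu(1-(N-1)z)}{q+\mu z}=(N-1)D_\mu+O(\sqrt z).\label{dB}
\end{align}
Let $g(Q)=I(Q,V_p)-I(Q,W^c_\mu)$. Then $\frac d{dz}g(Q_z)=(N-1)\eta\log(z_0/z)+O(\sqrt z)$, where
\[
z_0=\frac1p\exp\Big[-\frac{D_\mu}\eta-\frac{\kappa\log\kappa}{(N-1)(2-p)}\Big].
\]
Since $D_\mu\ge D_{\mu_0}>0$, the number $z_0$ is exponentially small in $1/p$. Hence the derivative vanishes at some $z_*=(1+o(1))z_0$. Write $Q_*=Q_{z_*}$. By permutation symmetry, $Q_*$ is a stationary point of $g$ on the simplex.

Integration from zero gives $g(Q_*)=(1+o(1))(N-1)\eta z_0$, which is the right side of \eqref{asy}. It remains to prove \eqref{inner} with $g(Q_*)$ in place of $\Delta(p,\mu)$, since the case $n=1$ then shows that they are equal.

Put $\omega=\log(1/z_*)$. Then $1/\omega=O(p)$ and $\omega=O(p^{-1}\log(1/p))$.

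\subsection{Replacement of Eve's channel}
For trivial $R$, the quantity in Lemma \ref{L6} is $\Omega_0(Q)=I(Q,V_p)-\theta\sum_xh(Q(x))$. It is permutation invariant. It is also concave, by that lemma applied to discarding a classical $R$. Put
\[
\beta=\frac1{N-1}\frac d{dz}\Omega_0(Q_z)\Big|_{z=z_*}.
\]
The uniform distribution maximizes $\Omega_0$, so $\beta\ge0$. By \eqref{dE} and $\eta-2\theta=O(p^2)$,
\begin{equation}\label{beta}
\beta=(\eta-2\theta)\omega+O(p\log(1/p))=O(p\log(1/p)).
\end{equation}

Now let $XR$ be in any classical-quantum state, and measure $R$ as in Lemma \ref{L7} with $z=z_*$. By Lemma \ref{L6}, $\Omega(R)$ is at most the average of $\Omega_0$ over the posterior distributions. Relabel each guess as the letter $0$ and average over permutations of the other letters. Concavity gives
\[
\Omega(R)\le\Omega_0(Q_{P_e/(N-1)})\le\Omega_0(Q_*)+\beta\big(P_e-(N-1)z_*\big).
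\]
With Lemmas \ref{L5} and \ref{L7}, this yields
\begin{equation}\label{eve}
I(X;E|R)\le\Omega_0(Q_*)+\sum_x\E\big[\theta h+\beta(\tfrac12w+Kw^2)\big](\pi_x).
\end{equation}

Let $i_0(\pi)$ be the mutual information of the binary channel with $\Pr[1|0]=1/4$ and $\Pr[1|1]=1/2$. Let $i_1(\pi)=i_0(1-\pi)$ be that of the channel with its inputs exchanged. Then $1/4\le-i_k''\le1/3$. The end slopes $c_0=i_0'(0)=\frac12\log\frac43$ and $c_1=-i_0'(1)$ are distinct, and $c_0+c_1=\frac14\log3$. Set $\delta=\sqrt p/\omega=O(p^{3/2})$ and
\[
U=\delta h+\beta(\tfrac12w+Kw^2)-\alpha_0i_0-\alpha_1i_1 .
\]
We choose $\alpha_0,\alpha_1$ so that the chord $\ell$ of $U$ through $z_*$ and $a=1-(N-1)z_*$ is tangent at both points. By \eqref{beta}, these two linear conditions take the form
\[
\begin{pmatrix}c_0+o(1)&c_1+o(1)\\c_1+o(1)&c_0+o(1)\end{pmatrix}\begin{pmatrix}\alpha_0\\\alpha_1\end{pmatrix}=\sqrt p\begin{pmatrix}1+o(1)\\1+o(1)\end{pmatrix}.
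\]
They have a solution with $\alpha_k=(4/\log3+o(1))\sqrt p>0$.

We claim that $U\le\ell$ on $[0,1]$. For $z'\in\{z_*,(N-1)z_*\}$ and $0\le v\le\frac12+Nz_*$, the binary relative entropy satisfies
\begin{equation}\label{bin}
D_{\rm bin}(v\|z')\ge(2-o(1))\,\omega\,(v-z')^2 .
\end{equation}
Indeed, for $v\le1/(4\omega)$ its second derivative is at least $4\omega$. For larger $v$, it is at least $v\log(1/z')-v\log(e/v)\ge(1-o(1))\omega v$, and $v\ge(2-o(1))(v-z')^2$.

For $\pi\le(z_*+a)/2$, we have $w(\pi)=\pi-z_*$. Tangency at $z_*$ gives
\[
U(\pi)-\ell(\pi)\le-\delta D_{\rm bin}(\pi\|z_*)+\Big(\beta K+\frac{\alpha_0+\alpha_1}6\Big)(\pi-z_*)^2 .
\]
By \eqref{beta} and \eqref{bin}, the right side is at most $\sqrt p\,(-2+\frac4{3\log3}+o(1))(\pi-z_*)^2\le0$. On the remaining interval, use tangency at $a$ and \eqref{bin} with $v=1-\pi$ and $z'=1-a$. This proves the claim.

Define a classical channel $Z$ that picks one of the following branches and reports which one it picked. For each $x$, it reveals $b_x$ with probability $\theta-\delta$. For each $x$ and $k$, it sends $b_x$ through the $k$th binary channel with probability $\alpha_k$. Otherwise it reveals nothing. These are valid probabilities for small $p$. By Lemma \ref{L5},
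\[
I(X;Z|R)=\sum_x\E\big[(\theta-\delta)h+\alpha_0i_0+\alpha_1i_1\big](\pi_x).
\]
Since $\ell$ is affine and $\sum_x\E\pi_x=1$,
\[
\sum_x\E\,U(\pi_x)\le\sum_x\E\,\ell(\pi_x)=\sum_x\ell(Q_*(x))=\sum_xU(Q_*(x)).
\]
Also, $w(Q_*(x))=0$ for every $x$. Subtracting $I(X;Z|R)$ from \eqref{eve}, we conclude that every classical-quantum state on $XR$ satisfies
\begin{equation}\label{rep}
I(X;E|R)-I(X;Z|R)\le I(Q_*,V_p)-I(Q_*,Z).
\end{equation}

\subsection{The classical problem}
Let $g_Z(Q)=I(Q,Z)-I(Q,W^c_\mu)$. By \eqref{rep} with trivial $R$, the interior point $Q_*$ maximizes $g-g_Z$. It is stationary for $g$, so it is stationary for $g_Z$.

Up to a constant, $g_Z$ is a sum over $x$ of one function of $\pi=Q(x)$. The second derivative of that function is at most
\[
-\frac{\theta-\delta}{\pi(1-\pi)}+\frac1q .
\]
In the convex region $Q(0)\ge1-p^3$, every coordinate has $\pi(1-\pi)\le p^3$, so this is negative for small $p$. The region contains $Q_*$ and $\delta_0$. Hence $Q_*$ maximizes $g_Z$ there, and $g_Z(Q_*)\ge0$. By symmetry, the same upper bound holds near every vertex.

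Elsewhere, $r:=1-\max_xQ(x)\ge p^3$. Each coordinate has $\min\{Q(x),1-Q(x)\}\le r$, so
\[
I(Q,Z)\le Nr\big[\theta\log(e/p^3)+\alpha_0+\alpha_1\big]=o(1)\,r .
\]
Pinsker's inequality gives $I(Q,W^c_\mu)\ge2\mu^2\sum_xQ(x)(1-Q(x))^2\ge\mu_0^2r/2$. Thus $g_Z<0$ there, and $Q_*$ is a global maximizer of $g_Z$.

Finally, apply \eqref{tel} first to $(V_p,Z)$ with \eqref{rep}, and then to the classical pair $(Z,W^c_\mu)$. Adding the two bounds gives
\[
I(Q,V_p^{\otimes n})-I(Q,(W^c_\mu)^{\otimes n})\le n(g-g_Z)(Q_*)+ng_Z(Q_*)=ng(Q_*).
\]
This completes the proof.

\section{Proof of Proposition \ref{P1}}\label{AF}
Here $N=4$ and $\mu=0.9025$. The eigenvalues used in \eqref{dE} show that $I(Q_z,V_p)$ has infinite slope at $z=0$, whereas $I(Q_z,W^c_\mu)$ has finite slope. The achievability argument of Theorem \ref{T3} thus gives $C>R_*$.

Lemma \ref{L3} applies with $\gamma=2/3$, since $\mu+(1-\mu)\log(1-\mu)>0.675$ and $b<0.245<4^{-1/3}/2$. By \eqref{conv}, it suffices to prove \eqref{inner} with a constant below $10^{-11}$.

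For scalars, $\Psi(1-\pi,\pi)$ in \eqref{Psi} is concave and symmetric. It vanishes at $\pi=0$, with slope $p\log(1/p)<0.15$. It is therefore at most $0.15\,m(\pi)$, where $m(\pi)=\min\{\pi,1-\pi\}$. By Lemma \ref{L5}, the optimal test for $b_x$ has error probability $\E\,m(\pi_x)$. Strong subadditivity and the monotonicity of $\Psi$ give
\[
I(X;E|R)\le\sum_xH(E_x|R)\le\sum_x\E[0.05\,h+0.15\,m](\pi_x).
\]
Let $Z'$ choose $x$ uniformly. It then reveals $b_x$ with probability $0.2$, and otherwise sends $b_x$ through a binary symmetric channel with crossover probability $0.09$. It reports its choices. The mutual information of this binary channel lies between $0.78\,m(\pi)$ and $1.9\,m(\pi)$. Hence $I(X;E|R)\le I(X;Z'|R)$ for all $R$.

With $r=1-\max_xQ(x)$, we have $\sum_xm(Q(x))\le2r$ and $\sum_xh(Q(x))\le r\log(3e^2/r^2)$. Therefore
\[
I(Q,Z')\le r\big[0.1\log(1/r)+0.915\big].
\]

We bound $I(Q,W^c_\mu)$ from below by concavity. Every $Q$ is a mixture of the uniform distributions on its $k$ most likely letters, and $r$ is linear along this mixture. For $k=2,3,4$, their informations exceed $0.545$, $0.844$, and $1.044$. So $I(Q,W^c_\mu)\ge1.09r$.

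Also, $I(Q,W^c_\mu)\ge j(r)$, where $j(r)$ is the concave function $I((1-r,r,0,0),W^c_\mu)$. We have $j(0.2)>0.38$ and $j'(10^{-3})>3.2$. This gives the lower bounds $1.9r$ for $r\le0.2$ and $3.2r$ for $r\le10^{-3}$.

Consequently, $I(Q,Z')-I(Q,W^c_\mu)$ is negative for $r\ge10^{-3}$. For smaller $r$, it is at most
\[
r\big[0.1\log(1/r)-2.28\big]\le0.1\,e^{-23.8}<10^{-11}.
\]
Two applications of \eqref{tel} finish the proof.

\end{document}
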